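\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,float,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{A Sharp Threshold for Computing Sparse Solutions of Vertical Linear Complementarity Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how far a vertical linear complementarity system may depart from monotonicity before it becomes intractable. The departure is measured by the handicap $\kappa$. Square systems are solvable in polynomial time for every fixed $\kappa$. We prove that rectangular systems have a threshold at $\kappa=1/4$. If $\kappa\le1/4$, the solution set can be computed in polynomial time. If this bound holds with a margin on sparse vectors of sufficiently high order, then a continuation method that follows lifted stationary points of a capped-$\ell_1$ relaxation finds the sparsest solution exactly and in polynomial time. No convexity or constraint qualification is needed. For every $\kappa>1/4$, both problems are NP-hard under randomized reductions.
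\keywords{Sparse solution \and Vertical linear complementarity system \and Handicap \and Capped-$\ell_1$ function \and Lifted stationary point \and NP-hardness}
\end{abstract}

\section{Introduction}
Let $G(x)=Ax-b$ and $H(x)=Cx-d$, where $A$ and $C$ are $m\times n$ matrices. The vertical linear complementarity system (VLCS) consists of the conditions
\begin{equation}\label{vlcs}
G(x)\ge0,\quad H(x)\ge0,\quad G(x)^TH(x)=0.
\end{equation}
No relation between $m$ and $n$ is assumed. Its sparsest solutions are the global minimizers of
\begin{equation}\tag{$P_0$}\label{P0}
\min\ \|x\|_0\quad{\rm s.t.}\quad x\ \text{satisfies (\ref{vlcs})}.
\end{equation}
The choice $G=H$ gives linear equations, and $G(x)=x$ gives the standard linear complementarity problem (LCP).

For linear equations, Cand\`es and Tao \cite{CT} showed that a restricted isometry condition makes (\ref{P0}) tractable. For the standard LCP, Chen and Xiang \cite{CX} gave conditions under which convex minimization finds a sparsest solution. Zhou, Shang, Pan and Li \cite{ZSPL} used matrices whose small principal minors are positive, and proved convergence of a thresholding method to stationary points when the matrix is also positive semidefinite.

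Liu and Chen \cite{LC} studied general complementarity constraints. They replaced $\|x\|_0$ by $\Phi_\nu(x)=\sum_i\min\{1,|x_i|/\nu\}$ and, following Scholtes \cite{Sch}, relaxed the last condition in (\ref{vlcs}):
\begin{equation}\tag{$R_{\nu,\sigma}$}\label{R}
\min\ \Phi_\nu(x)\quad{\rm s.t.}\quad G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)\le\sigma.
\end{equation}
Under a constraint qualification, their method accumulates at lifted stationary points as $\sigma\downarrow0$. In their experiments it worked much better when $\nu$ was also decreased gradually. Stationarity alone does not control sparsity, because every solution whose nonzero entries exceed $\nu$ in modulus minimizes $\Phi_\nu$ locally. Moreover, their subproblem solver assumes monotonicity, that is, $A^TC$ positive semidefinite. This leaves open when such a method, or any efficient method, solves (\ref{P0}) for a nonmonotone system.

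We answer this question in terms of the usual measure of nonmonotonicity. For $h\in\R^n$, let
\[
\pi_+(h)=\sum_{i=1}^m[(Ah)_i(Ch)_i]_+,\qquad \pi_-(h)=\sum_{i=1}^m[-(Ah)_i(Ch)_i]_+ .
\]
The system has \emph{handicap at most $\kappa$} if $\pi_-(h)\le(1+4\kappa)\pi_+(h)$ for all $h$. Monotonicity is the case $\kappa=0$. Kojima, Megiddo, Noma and Yoshise \cite{KMNY} proved that the standard LCP is solvable in polynomial time for every fixed $\kappa$; see \cite{NV,MVV} for recent advances. For nonsquare formulations, monotone systems are treated in \cite{Gul} and sufficiency properties in \cite{Gow,MP}. For sparse problems we require the inequality only on sparse vectors.

\begin{definition}
Let $\mu\in(0,1]$ and $1\le s\le n$. The pair $(A,C)$ has the \emph{restricted handicap property} RHP$(\kappa,\mu,s)$ if, whenever $\|h\|_0\le s$,
\[
\|Ah\|\le\|h\|,\qquad\|Ch\|\le\|h\|,\qquad(1+4\kappa)\pi_+(h)-\pi_-(h)\ge\mu\|h\|^2 .
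\]
\end{definition}
For $A=C$ this is a restricted isometry condition. Our main result is the following.

\begin{theorem}\label{main}
Fix $\kappa\ge0$ and consider two problems with rational data.
\begin{itemize}
\item[(A)] Given a VLCS with handicap at most $\kappa$, decide whether it is solvable and, if so, find a solution.
\item[(B)] Given $\mu$ and a VLCS that satisfies RHP$(\kappa,\mu,s)$ and has a solution with at most $k$ nonzero entries, where $k\ge1$ and $s\ge32000k/\mu^3$, find a global minimizer of (\ref{P0}).
\end{itemize}
If $\kappa\le1/4$, both problems are solvable in polynomial time. If $\kappa>1/4$, neither is, unless ${\rm NP}={\rm RP}$.
\end{theorem}

The theorem has three parts.
\begin{itemize}
\item For $\kappa\le1/4$, the gradient of $G^TH$ yields a separation oracle for the solution set, although $G^TH$ need not be convex. Cutting planes have been used in a related way for variational inequalities \cite{AFSZ,Lut}.
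\item Under the RHP with $\kappa\le1/4$, approximate lifted stationary points of (\ref{R}), followed with $\sigma=O(\nu^2)$, converge linearly to the sparsest solution. The analysis adapts ideas from nonconvex sparse regression \cite{LW,WLZ,Zha}. It covers Gaussian systems whose unrestricted handicap is infinite.
\item For $\kappa>1/4$, we prove hardness even when the support of the solution is known. This is the main work. The handicap inequality must hold in every real direction, so we need a probabilistically checkable proof that controls all signed combinations of local assignments.
\end{itemize}
We also show that the sparse standard LCP has no such threshold.

Section 2 fixes notation. Section 3 treats problem (A) for $\kappa\le1/4$, Section 4 gives the algorithm for (\ref{P0}), and Section 5 proves hardness. Section 6 concludes.

\section{Notation}
We write
\[
\cF=\{x:G(x)\ge0,\ H(x)\ge0\},\quad g(x)=G(x)^TH(x),\quad \cS=\{x\in\cF:g(x)=0\}.
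\]
The norm $\|\cdot\|$ is Euclidean, and $[t]_+=\max\{t,0\}$. The transposed $i$th rows of $A$ and $C$ are $A_i$ and $C_i$. The vector $x_I$ is obtained from $x$ by setting the entries outside $I$ to zero. Running times are measured in the binary length of the input.

\begin{lemma}\label{basic}
Let $x\in\cF$, $x^*\in\cS$ and $h=x-x^*$. Then $[(Ah)_i(Ch)_i]_+\le G_i(x)H_i(x)$ for every $i$, and
\begin{equation}\label{id}
\pi_+(h)\le g(x),\qquad\nabla g(x)^Th=g(x)+\pi_+(h)-\pi_-(h).
\end{equation}
\end{lemma}
\begin{proof}
Since $G_i(x^*)H_i(x^*)=0$,
\[
(Ah)_i(Ch)_i=G_i(x)H_i(x)-G_i(x)H_i(x^*)-G_i(x^*)H_i(x)\le G_i(x)H_i(x).
\]
The identity follows from $0=g(x-h)=g(x)-\nabla g(x)^Th+(Ah)^TCh$.\qed
\end{proof}

\section{Solution set of the VLCS for $\kappa\le1/4$}
\begin{theorem}\label{dense}
If the handicap is at most $1/4$, then $\cS$ is empty or a face of $\cF$. In polynomial time one can decide which case holds and, in the second case, find a point of $\cS$ and a linear description of $\cS$.
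\end{theorem}
\begin{proof}
For $x\in\cF\setminus\cS$, put
\[
c(x)=\nabla g(x)-\sum_{i:G_i(x)=0}A_i-\sum_{i:H_i(x)=0}C_i .
\]
Let $x^*\in\cS$ and $h=x-x^*$. By (\ref{id}),
\begin{align*}
c(x)^Th={}&\big(g(x)-\pi_+(h)\big)+\big(2\pi_+(h)-\pi_-(h)\big)\\
&+\sum_{i:G_i(x)=0}G_i(x^*)+\sum_{i:H_i(x)=0}H_i(x^*).
\end{align*}
All four terms are nonnegative. Suppose that they all vanish. Then $\pi_-(h)=2g(x)>0$, so $(Ah)_i(Ch)_i<0$ for some $i$. Since $\pi_+(h)=g(x)$, the first inequality of Lemma \ref{basic} is tight in every row, and hence $G_i(x)H_i(x)=0$. By symmetry assume $G_i(x)=0$. The third term then gives $G_i(x^*)=0$, so $(Ah)_i=0$. This is a contradiction. Therefore
\[
c(x)^Tx^*<c(x)^Tx\qquad\text{for all }x^*\in\cS .
\]
In particular, no point of $\cF\setminus\cS$ is a convex combination of solutions. Thus $\cS$ is a convex union of faces of $\cF$, and so is empty or a face.

The inequalities of $\cF$ and the vectors $c(x)$ form a polynomial-time strong separation oracle for $\cS$; if some $c(x)$ is zero, then $\cS$ is empty. For rational polyhedra with a known bound on the length of their defining inequalities, such an oracle gives polynomial-time linear optimization, including detection of emptiness \cite[Theorem 6.4.9]{GLS}. Maximizing each $G_i$ and $H_i$ over $\cS$ identifies the face.\qed
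\end{proof}

\begin{example}
Let $n=1$, $G(x)=(x,(1+4\kappa)x)^T$ and $H(x)=(x,1-x)^T$. The handicap is $\kappa$, $\cF=[0,1]$ and $\cS=\{0\}$. Since $g'(1)=1-4\kappa$, the point $1$ is a strict local minimizer of $g$ on $\cF$ whenever $\kappa>1/4$. Section 5 shows that the obstruction beyond $1/4$ affects every algorithm.
\end{example}

\section{Algorithm for problem (\ref{P0})}
In Subsections 4.1 and 4.2 we assume RHP$(\kappa,\mu,s)$ and the existence of $x^*\in\cS$ with
\begin{equation}\label{ass}
\|x^*\|_0\le k,\qquad k\ge1,\qquad\theta:=1-4\kappa\in(0,1],\qquad s\ge\frac{4000k}{\theta\mu^2}.
\end{equation}
This also covers $\kappa=1/4$. Indeed, $\pi_+(h)\le\|h\|^2$ when $\|h\|_0\le s$, so RHP$(1/4,\mu,s)$ implies the RHP with margin $\mu/2$ and $\theta=\mu/2$. Condition (\ref{ass}) then becomes the condition in problem (B).

Let $S$ be the support of $x^*$, and put $K=20k/\theta$ and $\Delta=(2-\theta)\pi_+-\pi_-$. If $x\in\cS$ and $\|x\|_0\le k$, then $\pi_+(x-x^*)=0$ by (\ref{id}), and the RHP gives $x=x^*$. Hence $x^*$ is the unique global minimizer of (\ref{P0}).

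\subsection{Lifted stationary points of a penalized problem}
On $\cF$ we consider
\[
\Psi_\nu(x)=\Phi_\nu(x)+\frac{4g(x)}{\mu\nu^2}.
\]
Up to a constant, this is the Lagrangian of (\ref{R}) with multiplier $4/(\mu\nu^2)$ for the last constraint. Call $I$ \emph{admissible} at $x$ if
\[
\{i:|x_i|<\nu\}\subseteq I\subseteq\{i:|x_i|\le\nu\}.
\]
Then $\Phi_\nu(y)\le|I^c|+\|y_I\|_1/\nu$ for all $y$, with equality at $y=x$. Define
\begin{equation}\label{chi}
\chi_\nu(x,I)=\max_{y\in\cF}\left\{\frac{\|x_I\|_1-\|y_I\|_1}{\nu}+\frac{4\nabla g(x)^T(x-y)}{\mu\nu^2}-\frac{\|x-y\|^2}{4\nu^2}\right\}.
\end{equation}
This number is nonnegative. It vanishes for some admissible $I$ exactly when $x$ is a lifted stationary point of $\Psi_\nu$ on $\cF$ in the sense of \cite{LC}.

\begin{lemma}\label{transfer}
Every $h\in\R^n$ satisfies $\Delta(h)\ge\frac\mu2\|h\|^2-\frac{11}{\mu s}\|h\|_1^2$.
\end{lemma}
\begin{proof}
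Split $h=h^0+h^1+\cdots$ into groups of $s$ entries in decreasing order of modulus. Then $\sum_{j\ge1}\|h^j\|\le\omega:=\|h\|_1/\sqrt s$. Hence $h-h^0$ and its images under $A$ and $C$ have norm at most $\omega$. The function $\Delta$ is a sum of $2$-Lipschitz functions of the products $(Ah)_i(Ch)_i$. Thus
\[
\Delta(h)\ge\Delta(h^0)-2(2\|h\|\omega+\omega^2)\ge\mu\|h\|^2-4\|h\|\omega-3\omega^2 .
\]
Now use $4\|h\|\omega\le\frac\mu2\|h\|^2+\frac8\mu\omega^2$.\qed
\end{proof}

The next lemma shows that no approximate lifted stationary point has a value in $(K/4,K]$.

\begin{lemma}\label{gap}
Let $x\in\cF$ satisfy $\Psi_\nu(x)\le K$, and let $I$ be admissible at $x$.

(i) If $\chi_\nu(x,I)\le1$, then $\Psi_\nu(x)\le K/4$ and $\|x-x^*\|\le2\sqrt k\,\nu$.

(ii) If $\chi_\nu(x,I)=0$ and $|x^*_i|\ge3\nu$ for all $i\in S$, then $x=x^*$.
\end{lemma}
\begin{proof}
Put $h=(x-x^*)/\nu$, $u=\|h_{I\setminus S}\|_1$ and $\Gamma=4g(x)/(\mu\nu^2)$. From $\Phi_\nu(x)\le K$ we obtain $u\le K$ and $|I^c\cup S|\le2K$. Hence $\|h\|_1^2\le4K\|h\|^2+2Ku$. Since $s\ge176K/\mu^2$, Lemma \ref{transfer} gives $\frac4\mu\Delta(h)\ge\|h\|^2-u/2$. By (\ref{id}),
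\[
\frac{4\nabla g(x)^T(x-x^*)}{\mu\nu^2}\ge\theta\Gamma+\frac4\mu\Delta(h)\ge\theta\Gamma+\|h\|^2-\frac u2 .
\]
Moreover,
\[
\frac{\|x_I\|_1-\|x^*_I\|_1}{\nu}\ge u-\|h_{I\cap S}\|_1\ge u-|I\cap S|-\frac14\|h\|^2 .
\]
Taking $y=x^*$ in (\ref{chi}) therefore yields
\begin{equation}\label{key}
\theta\Gamma+\tfrac12\big(\|h\|^2+u\big)\le|I\cap S|+\chi_\nu(x,I).
\end{equation}

(i) The right side of (\ref{key}) is at most $2k$, so $\|h\|^2\le4k$. Since $|h_i|\ge1$ on $I^c\setminus S$, we have $\Phi_\nu(x)\le k+u+\|h\|^2$. Hence $\Psi_\nu(x)\le k+4k/\theta\le K/4$.

(ii) Here $|h_i|\ge2$ on $I\cap S$, so $\frac12\|h\|^2\ge2|I\cap S|$. By (\ref{key}), $I\cap S$ is empty and $h=0$.\qed
\end{proof}

\subsection{A continuation method}
\begin{algorithm}[H]
\caption{Continuation method}\label{alg}
Choose $x^0\in\cF$ and $\nu_0>0$ so large that $\Psi_{\nu_0}(x^0)\le1$. Set $j=1$.

(1) Set $\nu_j=\nu_{j-1}/2$. Find $x^j\in\cF$ and a set $I^j$ admissible at $x^j$ such that
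\[
\Psi_{\nu_j}(x^j)\le\Psi_{\nu_j}(x^{j-1}),\qquad\chi_{\nu_j}(x^j,I^j)\le1 .
\]
(2) Increase $j$ by one and return to Step (1).
\end{algorithm}
The method needs neither $k$ nor a starting point near $x^*$.

\begin{theorem}\label{recovery}
Every sequence generated by Algorithm \ref{alg} has the following properties.

(i) $\|x^j-x^*\|\le2\sqrt k\,\nu_j$ for all $j\ge1$.

(ii) If $\chi_{\nu_j}(x^j,I^j)=0$ and $3\nu_j\le\min_{i\in S}|x^*_i|$, then $x^j=x^*$.

\noindent For rational data, the algorithm can be implemented to return $x^*$ in polynomial time.
\end{theorem}
\begin{proof}
On $\cF$ we have $\Psi_{\nu/2}\le4\Psi_\nu$. Thus $\Psi_{\nu_{j-1}}(x^{j-1})\le K/4$ implies $\Psi_{\nu_j}(x^j)\le K$, and Lemma \ref{gap} improves this to $\Psi_{\nu_j}(x^j)\le K/4$. Induction proves (i) and (ii).

To carry out Step (1), start at $x=x^{j-1}$ and write $\nu=\nu_j$. Take $I=\{i:|x_i|<\nu\}$ and compute the maximizer $y$ in (\ref{chi}) by convex quadratic programming. If $\chi_\nu(x,I)>1$, replace $x$ by $x+\tau(y-x)$, where $\tau=\mu/(16n)$, and repeat. The columns of $A$ and $C$ have norm at most one, so $|(Av)^TCv|\le n\|v\|^2$ for all $v$. Convexity of $\|\cdot\|_1$ gives
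\begin{align*}
\Psi_\nu(x+\tau(y-x))&\le\Psi_\nu(x)-\tau\chi_\nu(x,I)-\Big(\frac\tau4-\frac{4n\tau^2}{\mu}\Big)\frac{\|y-x\|^2}{\nu^2}\\
&=\Psi_\nu(x)-\tau\chi_\nu(x,I).
\end{align*}
As $\Psi_\nu\ge0$ on $\cF$, there are at most $K/\tau$ repetitions. By (\ref{ass}) and $s\le n$, this is at most $n^2$.

Once the signs of $y$ and its active constraints are fixed, $y$ is an affine function of $(x,\nu)$ whose coefficients have length polynomial in the input length. Hence each repetition adds only polynomially many bits to a common denominator.

Finally, $x^*$ is the only vector supported in $S$ that satisfies the equalities active at $x^*$. Otherwise there would be other solutions nearby with the same support. Its entries are therefore rational numbers of polynomial length. By (i), continued fractions recover them from $x^j$ after polynomially many stages.\qed
\end{proof}

Theorems \ref{dense} and \ref{recovery} prove Theorem \ref{main} for $\kappa\le1/4$.

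\subsection{Random systems and the standard LCP}
\begin{proposition}
Let $(X,Y)$ be a pair of standard normal variables with correlation $\varrho$, and suppose that $\E[XY]_++\varrho>0$. Let the pairs $(A_{ij},C_{ij})$ be independent copies of $(X,Y)/(2\sqrt m)$. There are constants $\kappa<1/4$, $\mu$ and $c$, depending only on $\varrho$, such that RHP$(\kappa,\mu,s)$ holds with probability at least $1-e^{-m/c}$ whenever $m\ge cs\log(en/s)$.
\end{proposition}
\begin{proof}
For a unit vector $h$, the quantities $\|Ah\|^2$, $\|Ch\|^2$ and $\Delta(h)$ are averages of $m$ independent subexponential variables. Their means are $1/4$, $1/4$ and $((1-\theta)\E[XY]_++\varrho)/4$. Choose $\theta>0$ so that the last mean is positive. Apply Bernstein's inequality and a union bound over nets of small constant mesh in the $\binom ns$ coordinate spheres. The two norm bounds extend from the nets to the spheres in the usual way. They make $\Delta$ $4$-Lipschitz on each sphere, so its lower bound extends as well.\qed
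\end{proof}

The hypothesis holds for all $\varrho\ge-0.217$. Thus $m=O(k\log(en/k))$ rows suffice to recover every $k$-sparse solution, simultaneously for all $b$ and $d$. If $n>m$ and $|\varrho|<1$, then almost surely $Ah=-Ch\ne0$ for some $h$, so the unrestricted handicap is infinite.

For the standard LCP the restriction $\kappa\le1/4$ is unnecessary. The reason is that fixing a support leaves a square system. In a VLCS, fixing a support does not remove any complementarity pair.

\begin{proposition}\label{lcp}
Fix any $\kappa\ge0$. Suppose that $G(x)=x$, that RHP$(\kappa,\mu,s)$ holds, and that there is a solution $x^*$ with $\|x^*\|_0\le k$. Put $\beta=\mu/(1+4\kappa)$. If $s\ge c_0k\beta^{-4}\log(4/\beta)$, where $c_0$ is an absolute constant, then $x^*$ can be computed from the data, $k$ and $\mu$ in polynomial time.
\end{proposition}
The proof is given in Appendix B.

\section{Hardness of problem (\ref{P0}) for $\kappa>1/4$}
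\begin{theorem}\label{hard}
Fix $\kappa>1/4$. There is a polynomial-time algorithm that, given a 3CNF formula with at most one satisfying assignment, either decides its satisfiability or outputs numbers $k,\mu,s$ and a VLCS with $m<n$ such that:

(i) the handicap is at most $\kappa$, and RHP$(\kappa,\mu,s)$ holds;

(ii) if the formula is unsatisfiable, then $\cS$ is empty;

(iii) if it is satisfiable, then $\cS$ contains a vector supported in $\{1,\dots,k\}$.

\noindent The order $s$ can be made larger than any prescribed polynomial in $k/\mu$.
\end{theorem}

Valiant and Vazirani \cite{VV} proved that a polynomial-time satisfiability test for such formulas implies ${\rm NP}={\rm RP}$. An algorithm for (A) or (B) gives such a test: run it for its allotted time and check whether its output solves the system. Hence Theorem \ref{hard} completes the proof of Theorem \ref{main}.

The variables of the VLCS will be local probability distributions with consistent marginals, as in \cite{SA}. Complementarity will force each distribution to be a point mass. The difference of two point masses has infinite handicap, while the difference of a point mass and a diffuse distribution has handicap close to $1/4$. We must show that, on average, the second situation is the worst that occurs.

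The construction uses polynomial encodings \cite{BS}, proof composition \cite{ASa}, and the device of selecting a polynomial by its value at one point \cite{ASu}. Proof systems with unique proofs are studied in \cite{Par}. The new step is Lemma \ref{signed}.

\subsection{Polynomial encodings}
Let $\F$ be a prime field with $q$ elements. A \emph{line} in $\F^e$ is an affine map $\F\to\F^e$, possibly constant. Random objects are uniform unless stated otherwise. We repeatedly use the fact that a nonzero polynomial of degree at most $D$ vanishes on at most a fraction $D/q$ of its domain.

For $f:\F^e\to\F$, let ${\rm agr}_D(f)$ be the expectation, over a random line $\lambda$, of the largest fraction of points on which $f\circ\lambda$ agrees with a polynomial of degree at most $D$. We use two low-degree tests. There are absolute constants $c_1$ and $\tau\in(0,1]$ with the following properties.
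\begin{itemize}
\item[(T1)] If $q>c_1D$, $\delta<0.005$ and ${\rm agr}_D(f)\ge1-\delta$, then $f$ differs from some polynomial of degree at most $D$ on at most a fraction $8\delta$ of $\F^e$.
\item[(T2)] If $(D/q)^\tau<\delta$ and ${\rm agr}_D(f)\ge3\delta$, then $f$ agrees with some polynomial of degree at most $D$ on at least a fraction $\delta$ of $\F^e$.
\end{itemize}
The first is due to Friedl and Sudan \cite{FS} and the second to Harsha, Kumar, Saptharishi and Sudan; see \cite[Theorems 1.2 and 1.5]{HKSS}. We have weakened their constants to allow for constant lines, which have probability at most $1/q$.

A \emph{quadratic system} over $\F$ is a list of equations of the form
\[
c_0+c_1X_i+c_2X_j+c_3X_l+c_4X_iX_j=0 .
\]
Equations given by arithmetic circuits can be put in this form by introducing one unknown per gate. This preserves the number of solutions.

A \emph{differential system} with parameters $(e,\ell,D)$ is a list of identities for an unknown polynomial map $p:\F^e\to\F^\ell$ of degree at most $D$. Each identity has one of the forms
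\[
R(\xi,p(\xi))=0\quad(\deg R\le D),\qquad\nabla p_j=(p_{j_1},\dots,p_{j_e})^T .
\]

\begin{lemma}\label{encode}
Let $B\ge2$, $r\ge1$, $e=3r$, $D=2eB$ and $q>D^2$. A quadratic system with $B^r$ unknowns can be converted in polynomial time into a differential system with parameters $(e,\ell,D)$, where $\ell\le D^3$. It has $D^{O(1)}$ identities, and each $R$ has degree at most two in $p$. The solutions of the two systems are in bijection, and each unknown of the quadratic system is the value of $p_1$ at a known point.
\end{lemma}
The proof is given in Appendix A.

Let $\psi:\F^i\to\F^e$ be affine with linear part $U$. A \emph{label} of $\psi$ is a polynomial map $\alpha:\F^i\to\F^\ell$ of degree at most $D$ that satisfies the corresponding identities
\[
R(\psi(w),\alpha(w))=0,\qquad\nabla\alpha_j=U^T(\alpha_{j_1},\dots,\alpha_{j_e})^T .
\]
If $p$ is a solution, then $p\circ\psi$ is a label. Restricting a label to a line gives a label of the restricted map. Conversely, if $p$ has degree at most $D$ and is not a solution, then
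\begin{equation}\label{nonsol}
\Pr_\lambda[\,p\circ\lambda\text{ is a label of the line }\lambda\,]\le D^2/q .
\end{equation}
Indeed, a violated identity, evaluated at $w=0$, is a nonzero polynomial of degree at most $D^2$ in the base point and direction of $\lambda$.

\subsection{The outer system}
Fix a rational $\varepsilon\in(0,0.01)$ and a rational $c_\kappa$ with
\begin{equation}\label{eps}
0<c_\kappa\le(1+4\kappa)(1-4\sqrt\varepsilon)-2 .
\end{equation}
This is possible because $\kappa>1/4$. Let $N$ be a bound on the number of unknowns and equations in a quadratic system for the formula, including equations $X_i^2=X_i$ for its variables. All estimates below are for sufficiently large $N$; bounded sizes are decided directly. Take
\[
B=\lceil\log N\rceil,\quad r=\lceil\log N/\log B\rceil,\quad e=3r,\quad D=2eB,\quad D_1=2D^3,
\]
and a prime $q\in[D^7,2D^7]$. Then $q^e=N^{O(1)}$ and $D_1^2/q\to0$.

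Pad the quadratic system with unknowns that are set to zero, and apply Lemma \ref{encode}. The resulting \emph{outer system} has at most one solution $p^*$. A label $\gamma$ of a line $\lambda$ is \emph{wrong} unless $p^*$ exists and $\gamma=p^*\circ\lambda$. Put
\[
\tilde\gamma(z,y)=\sum_{i=1}^\ell y^{i-1}\gamma_i(z),\qquad z,y\in\F .
\]
This polynomial has degree at most $D_1$ and determines $\gamma$.

\begin{lemma}\label{outer}
Let $f:\F^{e+1}\to\F$, and let wrong labels $\gamma_\lambda$ be chosen on any set of lines. Then
\[
\Pr_{\lambda,z,y}\big[\gamma_\lambda\text{ is chosen and }\tilde\gamma_\lambda(z,y)=f(\lambda(z),y)\big]\le\varepsilon^4 .
\]
\end{lemma}
\begin{proof}
Put $\delta=\varepsilon^4/4$. Let $\mathcal Q$ consist of the polynomials of degree at most $D_1$ that agree with $f$ on at least a fraction $\delta/2$ of the points. Two of them agree on at most a fraction $D_1/q$, so inclusion--exclusion gives $|\mathcal Q|\le4/\delta+1$.

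At every point $\omega$ where $f$ agrees with a member of $\mathcal Q$, replace its value by $\omega_1^{D_1+1}$. Call the new function $f'$. Every polynomial of degree at most $D_1$ agrees with $f'$ on at most a fraction $\delta/2+(D_1+1)/q<\delta$. By (T2), ${\rm agr}_{D_1}(f')<3\delta$. For random $\lambda,y_0,y_1$, the map $z\mapsto(\lambda(z),y_0+y_1z)$ is a random line, and $\tilde\gamma_\lambda(z,y_0+y_1z)$ has degree at most $D_1$. Hence the probability in the lemma, with $f'$ in place of $f$, is less than $3\delta$.

It remains to count agreements with a fixed $Q\in\mathcal Q$. Write $Q(\xi,y)=\sum_{i\ge1}y^{i-1}p_i(\xi)$. Suppose that $Q(\lambda(z),y)$ and $\tilde\gamma_\lambda(z,y)$ are identical for more than a fraction $D_1^2/q$ of the lines. A nonzero $p_i$ stays nonzero and keeps its degree on all but a fraction $D_1/q$ of the lines. Thus $p_i=0$ for $i>\ell$, and $p=(p_1,\dots,p_\ell)$ has degree at most $D$. By (\ref{nonsol}), $p$ is a solution. This contradicts the wrongness of the labels.

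On the other lines the two polynomials agree with probability at most $D_1/q$. The total contribution of $\mathcal Q$ is therefore at most $|\mathcal Q|(D_1^2+D_1)/q\le\delta$.\qed
\end{proof}

\begin{lemma}\label{weighted}
Let functions $h_\omega:\F\to\R$, $\omega\in\F^{e+1}$, satisfy $\E\|h_\omega\|_1^2\le4$. Define
\[
W(\lambda)=\max_{\gamma\ {\rm wrong}}\ \E_{z,y}\big|h_{(\lambda(z),y)}(\tilde\gamma(z,y))\big|,
\]
with $W(\lambda)=0$ if $\lambda$ has no wrong label. Then $\E W^2\le36\varepsilon^2$.
\end{lemma}
\begin{proof}
Fix maximizing labels. Write $W=W_0+W_1$, where $W_1$ is the contribution of the points with $\|h_\omega\|_1>1/\varepsilon$. Let $T(\omega)$ equal $\|h_\omega\|_1$ at these points and zero elsewhere. Then $\E T\le4\varepsilon$. The points $(\lambda(z),y)$ and $(\lambda(z'),y')$ are independent when $z\ne z'$. Hence
\[
\E W_1^2\le(\E T)^2+\E T^2/q\le25\varepsilon^2 .
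\]
At each remaining point choose $f(\omega)$ randomly, so that $\Pr[f(\omega)=c]\ge\varepsilon|h_\omega(c)|$ for every $c\in\F$. Lemma \ref{outer} gives $\varepsilon\E W_0\le\varepsilon^4$. Since $W_0\le1/\varepsilon$, we obtain $\E W_0^2\le\varepsilon^2$. The triangle inequality completes the proof.\qed
\end{proof}

\subsection{The inner systems and their marginals}
There are too many outer labels to give each one a variable, so we encode them again. For each line $\lambda$, form a quadratic system whose solutions are in bijection with the labels $\gamma$ of $\lambda$. Its unknowns are the coefficients of $\gamma$ and the gate values of circuits that check the label identities at every $z\in\F$ and compute every $\tilde\gamma(z,y)$. Checking at every $z$ suffices because $q>D^2$. This system has size $D^{O(1)}$.

Pad these systems to a common size and apply Lemma \ref{encode} with $B=2$. We obtain an \emph{inner system} for each $\lambda$, with parameters $(e',\ell',D')$ satisfying $e',D'=O(\log D)$ and $\ell'\le D'^3$. There are known points $\zeta_{z,y}\in\F^{e'}$ such that the inner solution $p$ corresponding to $\gamma$ satisfies
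\begin{equation}\label{read}
p_1(\zeta_{z,y})=\tilde\gamma(z,y).
\end{equation}

A \emph{block} is a tuple $u=(\lambda,z,y,\psi)$, where $\psi:\F^3\to\F^{e'}$ is affine and $\psi(0)=\zeta_{z,y}$. Let $\Sigma_u$ be the set of labels of $\psi$ in the inner system of $\lambda$. There are $N^{O(1)}$ blocks, and
\[
|\Sigma_u|\le q^{\ell'(D'+1)^3}=2^{(\log\log N)^{O(1)}} .
\]
Thus all blocks and labels can be listed in polynomial time.

Introduce real variables $x_u(\alpha)$, $\alpha\in\Sigma_u$. The \emph{marginal} of $x_u$ under a map on $\Sigma_u$ is obtained by summing $x_u$ over each fibre of the map. We impose the following linear equations.
\begin{itemize}
\item[(L1)] $\sum_\alpha x_u(\alpha)=1$ for every block $u$.
\item[(L2)] For $w,w'\in\F^3$, the marginal of $x_u$ under $\alpha\mapsto(\alpha(w),\alpha(w'))$ depends only on $(\lambda,\psi(w),\psi(w'))$.
\item[(L3)] The marginal of $x_u$ under $\alpha\mapsto\alpha_1(0)$ depends only on $\omega=(\lambda(z),y)$.
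\end{itemize}
There are polynomially many equations. Let $\mathcal V$ be the solution space of their homogeneous version. For $h\in\mathcal V$, denote the marginals in (L2) and (L3) by $h_{\lambda\zeta\zeta'}$ and $h_\omega$. Denote by $h_{\lambda\zeta}$ the marginal under $\alpha\mapsto\alpha(w)$, where $\zeta=\psi(w)$. It is well defined by (L2).

Choose a random block $u$ and a random $w\in\F^3\setminus\{0\}$, and put $\zeta=\psi(w)$. Given $(\lambda,z,y,w)$, the point $\zeta$ is uniform. Consequently $(z,y)$ remains uniform after conditioning on $(\lambda,\zeta)$. Put $\delta=\varepsilon/(100D'^3)$.

\begin{lemma}\label{inner}
Condition on $(\lambda,\zeta)$. Suppose that $f:\F^{e'}\to\F^{\ell'}$ satisfies $\Pr[f\circ\psi\in\Sigma_u]\ge1-\delta$. Then the inner system of $\lambda$ has a solution $p$ with $\Pr[f\circ\psi=p\circ\psi]\ge1-\varepsilon$.
\end{lemma}
\begin{proof}
Complete $w$ to a basis $w,w_1,w_2$. Under the conditioning, $\psi(w_1)$ and $\psi(w_2)$ are independent and uniform. Hence the restriction of $\psi$ to the line through $w_1$ and $w_2$ is a random line. Apply (T1) to each component of $f$. This gives a polynomial map $p$ of degree at most $D'$ that differs from $f$ on at most a fraction $8\ell'\delta$ of the points.

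The point $\psi(w')$ is uniform for every $w'$ outside the span of $w$. So the expected fraction of $\F^3$ on which $f\circ\psi$ and $p\circ\psi$ differ is at most $8\ell'\delta+q^{-2}$. Distinct maps of degree at most $D'$ differ on more than half of $\F^3$. Thus $f\circ\psi$ is a label and equals $p\circ\psi$, except with probability
\[
\delta+2(8\ell'\delta+q^{-2})\le\varepsilon .
\]
Restrict again to the random line. By (\ref{nonsol}), $p$ is a solution.\qed
\end{proof}

For $h\in\mathcal V$, put $t_u=\|h_u\|_1/2$. Since $h_u$ sums to zero, its positive entries and its negative entries each have total modulus $t_u$. The difference of two point masses has $\|h_u\|^2=2t_u^2$. The following bound is better by a factor close to two.

\begin{lemma}\label{signed}
Every $h\in\mathcal V$ satisfies $\sum_u\|h_u\|^2\le(1+4\sqrt\varepsilon)\sum_ut_u^2$.
\end{lemma}
\begin{proof}
Normalize $\E t_u^2=1$. Let $a_u^\pm=\max_\alpha(\pm h_u(\alpha))$ and $\rho_u=[a_u^++a_u^--t_u]_+$. Then
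\[
\|h_u\|^2\le t_u(a_u^++a_u^-)\le t_u^2+t_u\rho_u .
\]
It suffices to prove $\E\rho_u^2\le16\varepsilon$.

\emph{Step 1: one label dominates each fibre.} Define $\eta=\eta(u,w)\ge0$ by
\[
\eta^2=\sum_{\alpha\ne\beta,\ \alpha(w)=\beta(w)}|h_u(\alpha)h_u(\beta)| .
\]
Distinct labels agree at $w$ with probability at most $2D'/q$, so $\E\eta^2\le8D'/q$.

In each nonempty fibre of $\alpha\mapsto\alpha(w)$, choose a label maximizing $|h_u|$ and call it the \emph{leader}. Suppose that the fibre has total modulus $T$, of which the other labels carry $R$. Then $\eta^2\ge T^2-T(T-R)\ge R^2$. Thus the labels other than the leader carry total modulus at most $\eta$.

Let $v^+$ and $v^-$ maximize and minimize $h_{\lambda\zeta}$. Put $a^\pm=\pm h_{\lambda\zeta}(v^\pm)\ge0$ and $a=\min\{a^+,a^-\}$. These quantities depend only on $(\lambda,\zeta)$. The preceding observation and the bounds $a^\pm,a_u^\pm\le t_u$ give
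\begin{equation}\label{step1}
a_u^\pm\le a^\pm+\eta,\qquad\rho_u\le a+\eta,\qquad\E a^2\le1 .
\end{equation}

\emph{Step 2: large values determine inner solutions.} Call $(\lambda,\zeta)$ \emph{heavy} if
\[
\delta a^2>9\,\E[\eta^2\mid\lambda,\zeta].
\]
Condition on a heavy pair. Then $a>0$, and Markov's inequality gives $\eta<a/3$ with probability at least $1-\delta$. For each $\zeta'$, let $f^\pm(\zeta')$ be a value $v$ that maximizes $|h_{\lambda\zeta\zeta'}(v^\pm,v)|$.

Suppose that $\eta<a/3$, and let $\alpha^\pm$ be the leaders over $v^\pm$. Then
\begin{equation}\label{leader}
\pm h_u(\alpha^\pm)\ge a^\pm-\eta>2a/3 .
\end{equation}
For every $w'\in\F^3$, the marginal $h_{\lambda\zeta\psi(w')}(v^\pm,v)$ has modulus greater than $a/3$ at $v=\alpha^\pm(w')$. At every other $v$ its modulus is less than $a/3$. Hence $f^\pm\circ\psi=\alpha^\pm$.

By Lemma \ref{inner}, there are inner solutions $p^\pm$, depending only on $(\lambda,\zeta)$, such that $\eta<a/3$ and $\alpha^\pm=p^\pm\circ\psi$ except with probability $\delta+2\varepsilon$. These solutions are distinct because $v^+\ne v^-$. They therefore encode distinct outer labels $\gamma^\pm$, at least one of which is wrong.

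\emph{Step 3: passage to the outer marginals.} The values $\tilde\gamma^+(z,y)$ and $\tilde\gamma^-(z,y)$ differ except with probability $D_1/q$. By (\ref{read}), outside an event of conditional probability at most $3\varepsilon$, the leaders thus have distinct values $\alpha_1^\pm(0)=\tilde\gamma^\pm(z,y)$.

In this case the fibre in (L3) that contains $\alpha^+$ does not contain $\alpha^-$. Its negative mass is at most $t_u-|h_u(\alpha^-)|$. By (\ref{leader}) and (\ref{step1}),
\[
h_\omega(\tilde\gamma^+(z,y))\ge h_u(\alpha^+)+|h_u(\alpha^-)|-t_u\ge a_u^++a_u^--t_u-4\eta .
\]
The same lower bound holds for $-h_\omega(\tilde\gamma^-(z,y))$. So $[\rho_u-4\eta]_+$ is at most $|h_\omega(\tilde\gamma^\pm(z,y))|$ for both signs. By (\ref{step1}), it is always at most $a$. Using the sign for which $\gamma^\pm$ is wrong, we obtain for every heavy pair
\[
\E\big[\,[\rho_u-4\eta]_+^2\mid\lambda,\zeta\,\big]\le3\varepsilon a^2+aW(\lambda).
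\]

For any other pair, the left side is at most $a^2\le9\,\E[\eta^2\mid\lambda,\zeta]/\delta$. Since $\|h_\omega\|_1\le2t_u$ and $\omega$ is uniform, Lemma \ref{weighted} applies. Averaging and using the Cauchy--Schwarz inequality gives
\[
\E[\rho_u-4\eta]_+^2\le\frac{72D'}{\delta q}+3\varepsilon+6\varepsilon\le10\varepsilon .
\]
Therefore $(\E\rho_u^2)^{1/2}\le\sqrt{10\varepsilon}+4\sqrt{8D'/q}\le4\sqrt\varepsilon$.\qed
\end{proof}

\subsection{Proof of Theorem \ref{hard}}
On the affine space defined by (L1)--(L3), impose
\begin{equation}\label{pairs}
x_u(\alpha)\ge0,\quad x_u(\beta)\ge0,\quad x_u(\alpha)x_u(\beta)=0
\end{equation}
for every block $u$ and every ordered pair of distinct labels $\alpha,\beta\in\Sigma_u$. Together with (L1), these conditions say that each $x_u$ is a point mass.

\emph{Solvability.} Suppose that the formula is satisfiable. For each $\lambda$, take the inner solution $p$ that encodes $p^*\circ\lambda$, and put $x_u$ at $p\circ\psi$. Conditions (L1) and (L2) are clear, and (L3) follows from (\ref{read}).

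Conversely, suppose that point masses at labels $\alpha_u$ satisfy the equations. By (L2), for each $\lambda$ there is a function $f_\lambda$ with $\alpha_u=f_\lambda\circ\psi$. By (L3), there is a function $f$ with $(\alpha_u)_1(0)=f(\lambda(z),y)$. Lemma \ref{inner}, applied with any $\zeta$, gives an outer label $\gamma_\lambda$ such that $\tilde\gamma_\lambda(z,y)=f(\lambda(z),y)$ for at least a fraction $1-\varepsilon$ of the pairs $(z,y)$. By Lemma \ref{outer}, these labels cannot all be wrong. Hence the formula is satisfiable.

\emph{Handicap.} Let $h\in\mathcal V$. The rows (\ref{pairs}) of block $u$ contribute $2t_u^2$ to $\pi_-(h)$ and $2t_u^2-\|h_u\|^2$ to $\pi_+(h)$. Lemma \ref{signed} and (\ref{eps}) give
\begin{equation}\label{margin}
(1+4\kappa)\pi_+(h)-\pi_-(h)\ge c_\kappa\sum_ut_u^2\ge\frac{c_\kappa}{2}\|h\|^2 .
\end{equation}

\emph{Normalization.} If the affine space has at most one point, satisfiability can be decided directly. Otherwise parametrize it as $x=\bar x+Vv$ with $v\in\R^k$. Rational Gram--Schmidt orthogonalization and scaling let us take the columns of $V$ orthogonal, with norms in $[1/2,1]$. Substitute this into (\ref{pairs}) and divide both affine functions by $\Lambda=\max_u|\Sigma_u|$. We obtain a VLCS in $v$, say with $m_0$ rows. Its two matrices have norm at most one. By (\ref{margin}), it satisfies the RHP inequalities for all vectors, with
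\[
\mu=\min\{1/8,\ c_\kappa/(8\Lambda^2)\}.
\]

\emph{Padding.} Let $Z$ be the orthogonal Hadamard matrix of order $4^j$, with entries $\pm2^{-j}$. Put $E=\frac12[\,I\ \ Z\,]$ and $s=2^{j-1}$. If $h=(h',h'')$ has at most $s$ nonzero entries, then
\[
|h'^TZh''|\le2^{-j}\|h'\|_1\|h''\|_1\le\|h\|^2/4,
\]
so $\|h\|^2/8\le\|Eh\|^2\le\|h\|^2$. Append new variables $v'$ and new rows with $G=H=Ev'$. These rows add nothing to $\pi_-$ and are satisfied by $v'=0$. Hence (i)--(iii) hold.

Choose the least $j$ for which $4^j>m_0$ and $s$ exceeds the prescribed polynomial. Then $m=m_0+4^j<k+2\cdot4^j=n$, and the whole construction takes polynomial time.\qed

\section{Conclusion}
Unless ${\rm NP}={\rm RP}$, a bound $\kappa$ on the handicap makes the VLCS tractable exactly when $\kappa\le1/4$. The restricted handicap has the same threshold for sparsest solutions. Up to the threshold, a continuation variant of the relaxation in \cite{LC} solves (\ref{P0}) globally, so no polynomial-time method can tolerate a larger handicap.

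The results concern affine $G$ and $H$, and we have not optimized the required order $s$. In the hard instances the difficulty lies on a known support, and the margin $\mu$ tends to zero. Whether the threshold remains $1/4$ when $\mu$ is a sufficiently small fixed constant is open.

\bigskip\noindent\textbf{Appendix A}. \emph{Proof of Lemma \ref{encode}.}
Let $\mathbb H=\{0,\dots,B-1\}\subset\F$, and index the unknowns by $\mathbb H^r$. Make three copies $X^1,X^2,X^3$ of the vector of unknowns. Attach each equation to its index triple $(i,j,l)\in\mathbb H^e$, and read it as
\[
c_0+c_1X^1(i)+c_2X^2(j)+c_3X^3(l)+c_4X^1(i)X^2(j)=0 .
\]
Attach also the equations $X^1(i)=X^2(i)=X^3(i)$ to $(i,i,i)$. The equations on a triple span a space of dimension at most five. We may therefore assume that each triple carries exactly five equations, some possibly zero.

Interpolate their coefficients over $\mathbb H^e$ by polynomials of degree less than $B$ in each variable. Interpolate $X^1,X^2,X^3$ in the same way, using the first, second and third group of $r$ variables. The five left sides become polynomials $T_1,\dots,T_5$ of degree at most $D$. The quadratic system holds exactly when they all vanish on $\mathbb H^e$.

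Put $\Pi(t)=\prod_{c\in\mathbb H}(t-c)$. Successive division by $\Pi(\xi_1),\dots,\Pi(\xi_e)$ shows that $T_j$ vanishes on $\mathbb H^e$ if and only if
\begin{equation}\label{div}
T_j=\sum_{i=1}^e\Pi(\xi_i)Y_{ji},
\end{equation}
where $Y_{ji}$ has degree less than $B$ in each of $\xi_1,\dots,\xi_{i-1}$. These restrictions make the $Y_{ji}$ the successive quotients. Hence they are unique and have degree at most $D$.

As components of $p$ take the $3+5e$ polynomials $X^j$ and $Y_{ji}$, with $p_1=X^1$, their pure derivatives $\partial_i^t$ for $t<B$, and the gradients of all of these. Their number is at most $(3+5e)eB(e+1)\le D^3$. Impose the gradient identities and (\ref{div}). Express each degree restriction by $\partial_i^Bf=0$, and each independence of a variable by $\partial_if=0$. These conditions are equivalent to the restrictions because the characteristic exceeds $D$. Every component of a solution is then determined by the values of $X^1$ on the grid, which gives the bijection.\qed

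\bigskip\noindent\textbf{Appendix B}. \emph{Proof of Proposition \ref{lcp}.}
Let $|T|\le s-k$. The principal submatrix of $C$ on $T$ is a P-matrix with handicap at most $\kappa$. The LCP restricted to $T$ therefore has a unique solution, computable in polynomial time \cite{KMNY}. Extend it by zeros to a vector $x$. Put $h=x-x^*$, $\rho=\|x^*_{T^c}\|$ and $v=[-H(x)]_+$.

Since $H(x^*)\ge0$, we have $\|v\|\le\|Ch\|\le\|h\|$. For $i\in T$, complementarity gives $h_i(Ch)_i\le0$. For $i\notin T$, it gives $h_i(Ch)_i=-x_i^*H_i(x)\le x_i^*v_i$. Consequently
\begin{equation}\label{greedy}
\beta\|h\|^2\le\pi_+(h)\le\sum_{i\notin T}x_i^*v_i,\qquad\text{and hence}\qquad\rho\le\|h\|\le\rho/\beta .
\end{equation}
Let $U$ index the $j=\lceil4k/\beta^2\rceil$ largest entries of $v$ outside $T$. The other entries are at most $\|h\|/\sqrt j$. If $h\ne0$, (\ref{greedy}) gives
\[
\beta\rho\le\beta\|h\|\le\|x^*_U\|+\rho\sqrt{k/j},
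\]
so $\|x^*_U\|\ge\beta\rho/2$. Adding $U$ to $T$ thus multiplies $\rho^2$ by at most $1-\beta^2/4$.

After $t=\lceil8\beta^{-2}\ln(4/\beta)\rceil$ such additions, $\rho$ has been multiplied by at most $\beta/4$. Now reset $T$ to the indices of the $k$ largest entries of $x$. The new value of $\rho$ is at most $2\|h\|$, and so at most $2/\beta$ times its value before the reset. Each cycle of additions and a reset therefore halves $\rho$. It suffices that $s\ge2k+tj$.

Start with $T=\emptyset$. The vector $x^*$ solves a nonsingular principal subsystem, so its entries have polynomial length. After polynomially many cycles, $\rho$ is smaller than every nonzero entry of $x^*$. Then $\rho=0$, and (\ref{greedy}) gives $x=x^*$.\qed

\end{document}
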